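\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\ds}{\,\mathrm ds}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sharp-interface limit of Stokes--Darcy topology optimization:\\ from Beavers--Joseph--Saffman slip to threshold friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the sharp-interface limit of level-set topology optimization for Stokes--Darcy flows with Beavers--Joseph--Saffman (BJS) coupling, in two and three dimensions and without restrictions on the topology. The objective is the total dissipation plus a perimeter term of arbitrary weight $\gamma>0$. As the interface width and the ersatz-material floor vanish, at any relative rate, the optimal values converge to that of the sharp BJS problem. The $\Gamma$-limit, however, is not the BJS functional. On flows with finite absolute flux through the interface, it is an explicit free-discontinuity energy. It admits porous sheets of zero volume and caps the interfacial shear stress at $\sqrt{\gamma\beta}$, where $\beta$ is the BJS friction coefficient. If the interface has an arbitrarily small normal resistance, the flux condition is automatic, the limit problem has a solution, and optimal designs converge along subsequences. Without perimeter term and normal resistance, the optimal dissipation tends to zero for every boundary datum and every fluid volume.
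\end{abstract}

\noindent\textbf{Keywords:} Topology optimization, Stokes--Darcy systems, level-set method, sharp-interface limit, relaxation, free-discontinuity problems

\section{Introduction}

Channels in filters, hydrogels and other permeable materials are commonly modeled by Stokes flow in the channel and Darcy flow around it. The two are coupled by the Beavers--Joseph--Saffman (BJS) law \cite{BJ,Saffman,JM}, which makes the shear stress proportional to the tangential slip. Topology optimization of flow regions goes back to Borrvall and Petersson \cite{BP}. Zhou, Li and Zhu \cite{ZLZ} recently incorporated the BJS term in a diffuse level-set formulation. They proved that optimal designs exist, for fixed regularization parameters, among the viscosity solutions of $|\nabla\phi|=1$. Such functions have no interior local minima, so this class excludes even the signed distance function of a straight channel. Two questions are left open in \cite{ZLZ}: the treatment of larger design classes, and consistency with the sharp-interface model. This paper treats them together.

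For a prescribed interface, Buka\v c, Muha and Salgado \cite{BMS} proved convergence of a diffuse Stokes--Darcy model. For an optimized interface, Garcke and Hecht \cite{GH} obtained the sharp-interface limit in the case of no-slip walls. The work closest to ours is that of Bucur, Chambolle, Giacomini and Nahon \cite{BCGN} on impermeable obstacles with Navier slip. They proved existence for a free-discontinuity formulation and showed that its minimizers are classical in two dimensions. Relaxation formulas for elastic bodies with voids, in which collapsed voids are counted twice, are due to Braides, Chambolle and Solci \cite{BCS} and to Crismale and Friedrich \cite{CF}. There the surface density is independent of the displacement, and there is no divergence constraint.

A permeable interface behaves differently, because the flow can cross it and BJS friction acts on the tangential velocity only. Replace a piece of interface by fine teeth whose faces are turned against the flow. If this multiplies the area by $m$, it divides the slip by $m$, and hence the frictional dissipation by $m$. The optimizer can therefore trade friction for perimeter, and the interface law changes in the limit.

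The main difficulty is to show that every limit configuration is attained by smooth designs with exactly divergence-free velocities. The general density theorems for functions of bounded deformation \cite{CC,CCS} do not preserve this constraint, and the constrained approximations of \cite{CCF18,BCGN} are two-dimensional. We use the permeability instead: the flux carried by an irregular set of small perimeter is rerouted through finitely many porous tubes of comparable perimeter. Our contributions are the following.
\begin{itemize}
\item We compute the $\Gamma$-limit of the design problem for every perimeter weight, and prove that the optimal values converge to the optimal value of the sharp BJS problem.
\item We derive the limit interface law, which is of Tresca type above a critical slip. No design whose slip exceeds this value is locally optimal.
\item We show that without perimeter the problem degenerates. In particular, the optimal viscous energy of \cite{ZLZ} tends to zero once signed distance functions are admitted.
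\end{itemize}
These results concern the exact state equation of \cite{ZLZ} without body force, and the $\Gamma$-limit is identified on flows with finite absolute flux through the interface. We prove compactness of optimal states, and hence existence for the limit problem, only when a normal resistance $\sigma>0$ is added. It may be arbitrarily small.

Section~\ref{sec:model} describes the model and states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} establish the lower and upper bounds, and Section~\ref{sec:opt} applies them to optimal designs. Two supporting lemmas are proved in Appendix~\ref{app}.

\section{Optimization model}\label{sec:model}

\subsection{Level-set state equations and design problem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Given the viscosity $\mu>0$, the permeability $K>0$ and the slip coefficient $\alpha>0$, put $k=\mu/K$ and $\beta=\alpha\mu/\sqrt K$. The flow is driven by a compactly supported $u_D\in H^1(\R^d)^d$ with $\dv u_D=0$ in $\Omega$. Velocities on $\Omega$ are always extended by $u_D$ outside $\Omega$. We write $e(u)$ for the symmetric gradient and set
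\[
\mathcal V=\{u\in u_D+H^1_0(\Omega)^d:\ \dv u=0\text{ in }\Omega\}.
\]
For $\varepsilon>0$, let $\delta_\varepsilon(t)=\frac1{2\varepsilon}(1+\cos\frac{\pi t}{\varepsilon})1_{\{|t|<\varepsilon\}}$ and $H_\varepsilon(t)=\int_{-\infty}^t\delta_\varepsilon$. For a level-set function $\phi$ and $\eta\in(0,1)$, define
\[
\rho_\phi=1-H_\varepsilon(\phi),\quad H_f=\eta+(1-\eta)\rho_\phi,\quad H_p=\eta+(1-\eta)(1-\rho_\phi),\quad P_\tau=I-\frac{\nabla\phi\otimes\nabla\phi}{|\nabla\phi|^2}.
\]
The state $u(\phi)$ is the unique minimizer in $\mathcal V$ of the dissipation
\begin{equation}\label{eq:D}
\mathcal D_{\varepsilon,\eta}(u,\phi)=\int_\Omega\Big[2\mu H_f|e(u)|^2+kH_p|u|^2+\big(\beta|P_\tau u|^2+\sigma|u|^2\big)\delta_\varepsilon(\phi)|\nabla\phi|\Big]\dx .
\end{equation}
Here $\sigma\ge0$ is fixed. For $\sigma=0$, the Euler--Lagrange equation is the state system of \cite{ZLZ}. A positive $\sigma$ adds an entry resistance, as in \cite{Showalter}. Such a term is also produced by the regularized projector used in the computations of \cite{ZLZ}. Where $|\nabla\phi|=1$, that projector has a small normal eigenvalue $c>0$, and it replaces $|P_\tau u|^2$ by $(1-c^2)|P_\tau u|^2+c^2|u|^2$.

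Fix $\gamma>0$ and a continuous volume cost $\Lambda:[0,|\Omega|]\to\R$, and set
\[
\mathcal F_{\varepsilon,\eta}(u,\phi)=\mathcal D_{\varepsilon,\eta}(u,\phi)+\gamma\int_\Omega\delta_\varepsilon(\phi)|\nabla\phi|\dx,\qquad
\mathcal J_{\varepsilon,\eta}(\phi)=\mathcal F_{\varepsilon,\eta}(u(\phi),\phi)+\Lambda\Big(\int_\Omega H_f\dx\Big).
\]
A \emph{regular design} is a set $O\cap\Omega$, where $O\subset\R^d$ is nonempty, bounded, open and smooth, and $\Hd(\partial O\cap\partial\Omega)=0$. Its level-set function is the signed distance to $\partial O$, negative in $O$. We minimize $\mathcal J_{\varepsilon,\eta}$ over any class
\[
\mathcal A\subset\{\phi\in W^{1,\infty}(\Omega):\ |\nabla\phi|\ge c_0\text{ a.e.}\},\qquad 0<c_0\le1,
\]
that contains these signed distance functions.

\subsection{Sharp-interface energies}

For $a,p\in\R^d$, write $|a\wedge p|^2=|a|^2|p|^2-(a\cdot p)^2$ and define
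\begin{equation}\label{eq:fg}
f(a,p)=(\gamma+\sigma|a|^2)|p|+\beta\frac{|a\wedge p|^2}{|p|},\qquad
g(a,p)=\min_{m\ge|p|}\Big[(\gamma+\sigma|a|^2)m+\beta\frac{|a\wedge p|^2}{m}\Big],
\end{equation}
with $f(a,0)=g(a,0)=0$. Both functions are continuous, even and one-homogeneous in $p$, and $g\le f$. The bracket is jointly convex in $(m,p)$, so $g(a,\cdot)$ is a norm. Put $q=1$ if $\sigma=0$ and $q=2$ if $\sigma>0$. Then
\begin{equation}\label{eq:growth}
\max\big\{(\gamma+\sigma|a|^2)|p|,\ 2\sqrt{\gamma\beta}\,|a\wedge p|\big\}\le g(a,p)\le C(1+|a|^q)|p| .
\end{equation}
For $\sigma=0$, a unit vector $\nu$ and $a_\tau=a-(a\cdot\nu)\nu$, we have
\begin{equation}\label{eq:huber}
g(a,\nu)=\begin{cases}\gamma+\beta|a_\tau|^2,&|a_\tau|\le\sqrt{\gamma/\beta},\\[2pt] 2\sqrt{\gamma\beta}\,|a_\tau|,&|a_\tau|\ge\sqrt{\gamma/\beta}.\end{cases}
\end{equation}

We use the notation of \cite{AFP} for sets of finite perimeter, with $P$ the perimeter and $\mathrm ds=\mathrm d\Hd$. The space $GSBD^2$ consists of the generalized special functions of bounded deformation $v$ \cite{DM} with $e(v)\in L^2$ and a jump set $J_v$ of finite measure. It is taken on a large ball containing $\overline\Omega$ and the support of $u_D$.

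Let $\mathcal Y$ be the class of pairs $(u,E)$ such that
\begin{itemize}
\item the fluid region $E\subset\Omega$ has finite perimeter;
\item $u\in L^2(\Omega)^d$ and $\dv(u-u_D)=0$ in $\R^d$;
\item the field $v:=u\,(1-1_{\Omega\setminus E})$ belongs to $GSBD^2$, and $\tr e(v)=0$ a.e.\ in $E$.
\end{itemize}
The \emph{interface} of such a pair is the rectifiable set $\Gamma=\partial^*(\Omega\setminus E)\cup J_v\subset\overline\Omega$. We denote its normal by $\nu$, and the one-sided traces on it by $v^\pm$ and $1_E^\pm$. For $h\in\{f,g\}$, set
\begin{equation}\label{eq:Fh}
F_h(u,E)=\int_E2\mu|e(v)|^2\dx+\int_{\Omega\setminus E}k|u|^2\dx+\int_\Gamma\big[1_E^+h(v^+,\nu)+1_E^-h(v^-,\nu)\big]\ds .
\end{equation}
The last term, denoted by $S_h(u,E)$, counts every side of $\Gamma$ that is in contact with fluid. A jump of $v$ inside $E$ is a porous sheet of zero thickness, and it is counted twice. A fluid part of $\partial\Omega$ is counted where the trace differs from $u_D$. For a classical configuration, $F_f$ is the usual Stokes--Darcy--BJS dissipation plus $\gamma P(E,\Omega)$.

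Finally, let
\[
\mathcal X=\Big\{(u,E)\in\mathcal Y:\ \int_\Gamma\big(|v^+|^q+|v^-|^q\big)\ds<\infty\Big\}.
\]
If $\sigma>0$, then $\mathcal X$ is exactly the set where $F_g<\infty$, by \eqref{eq:growth}. If $\sigma=0$, it consists of the pairs with $F_g<\infty$ and finite absolute flux $\int_\Gamma|v^\pm\cdot\nu|\ds$.

\subsection{Main results}

Let $\varepsilon_n\to0$ and $\eta_n\to0$, with no relation between the two sequences. We write $\mathcal D_n$, $\mathcal F_n$, $\mathcal J_n$ for the corresponding functionals, and $\rho_n=1-H_{\varepsilon_n}(\phi_n)$. The notation $(u_n,\phi_n)\to(u,E)$ means that $u_n\in\mathcal V$, $\phi_n\in\mathcal A$, $u_n\rightharpoonup u$ in $L^2(\Omega)^d$ and $\rho_n\to1_E$ in $L^1(\Omega)$.

\begin{theorem}[Sharp-interface limit]\label{thm:main}
Let $\gamma>0$ and $\sigma\ge0$.
\begin{enumerate}
\item[(i)] If $(u_n,\phi_n)\to(u,E)$ and $\liminf\mathcal F_n(u_n,\phi_n)<\infty$, then $(u,E)\in\mathcal Y$ and
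\[
F_g(u,E)\le\liminf\mathcal F_n(u_n,\phi_n).
\]
\item[(ii)] For every $(u,E)\in\mathcal X$ there is a sequence $(u_n,\phi_n)\to(u,E)$ with $\mathcal F_n(u_n,\phi_n)\to F_g(u,E)$. There are also $u_j\in\mathcal V$ and regular designs $E_j$ with $(u_j,1_{E_j})\to(u,1_E)$ in $L^2\times L^1$ and $\limsup F_f(u_j,E_j)\le F_g(u,E)$. If $0<|E|<|\Omega|$, one can require $\int_\Omega H_f(\phi_n)\dx=|E_j|=|E|$ for all large $n$ and $j$.
\item[(iii)] The optimal values converge:
\[
\lim_{n\to\infty}\inf_{\mathcal A}\mathcal J_n=\inf_{u\in\mathcal V,\ E\text{ regular}}\big[F_f(u,E)+\Lambda(|E|)\big]=\inf_{(u,E)\in\mathcal X}\big[F_g(u,E)+\Lambda(|E|)\big].
\]
\item[(iv)] Let $\phi_n\in\mathcal A$ satisfy $\mathcal J_n(\phi_n)-\inf_{\mathcal A}\mathcal J_n\to0$. Every limit point of $(u(\phi_n),\phi_n)$ in $\mathcal X$ attains the last infimum in (iii). If $\sigma>0$, every subsequence has such a limit point.
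\end{enumerate}
If $\sigma>0$, then (iii) and (iv) also hold under the constraints $\int_\Omega H_f\dx=V_0$ and $|E|=V_0$, for any $V_0\in(0,|\Omega|)$.
\end{theorem}

Since $g\le f$, the value in (iii) is also the infimum of $F_f+\Lambda$ over $\mathcal X$. This class includes the sharp BJS states, whose tangential velocity jumps across the interface.

\begin{corollary}[Limit interface law]\label{cor:law}
\begin{enumerate}
\item[(a)] Let $(u,E)$ minimize $F_g+\Lambda$ in $\mathcal X$, and put
$m^\pm=\max\big\{1,\sqrt\beta\,|v_\tau^\pm|\,(\gamma+\sigma|v^\pm|^2)^{-1/2}\big\}$.
For every solenoidal $w\in C_c^\infty(\Omega)^d$,
\begin{equation}\label{eq:EL}
\int_E2\mu\,e(v):e(w)\dx+\int_{\Omega\setminus E}k\,u\cdot w\dx+\sum_\pm\int_\Gamma1_E^\pm\Big(\frac{\beta}{m^\pm}v^\pm_\tau+\sigma m^\pm v^\pm\Big)\cdot w\ds=0 .
\end{equation}
\item[(b)] Let $(u,E)\in\mathcal X$, with $0<|E|<|\Omega|$, be an $L^2\times L^1$ local minimizer of the BJS functional $F_f$ among pairs of the same fluid volume. Then $\beta|v^\pm_\tau|^2\le\gamma+\sigma|v^\pm|^2$ a.e.\ on the fluid sides of $\Gamma$.
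\end{enumerate}
\end{corollary}

For $\sigma=0$, equation \eqref{eq:EL} is the weak Stokes--Darcy system with the BJS condition replaced by
\[
-P_\tau\mathbf T\,n=\min\big\{\beta|u_\tau|,\ \sqrt{\gamma\beta}\big\}\,\frac{u_\tau}{|u_\tau|}.
\]
Here $\mathbf T$ is the fluid stress and $n$ is the outward normal of the fluid. The BJS state is linear in $u_D$. Hence, by (b), any fixed design with nonzero slip ceases to be locally optimal when the inflow is scaled up sufficiently.

\begin{theorem}[Degeneracy without perimeter]\label{thm:zero}
Let $\sigma=0$. For every $u_D$ and every $V_0\in(0,|\Omega|)$,
\[
\lim_{n\to\infty}\ \inf\Big\{\mathcal D_n(u(\phi),\phi):\ \phi\in\mathcal A,\ \int_\Omega H_f\dx=V_0\Big\}=0 .
\]
The same therefore holds for the viscous energy $\int_\Omega2\mu H_f|e(u(\phi))|^2\dx$.
\end{theorem}

\section{Lower bound}\label{sec:lower}

\subsection{Preliminaries}

For $u\in\mathcal V$, $\rho\in H^1(\Omega;[0,1])$ and $h\in\{f,g\}$, set
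\[
F_h(u,\rho)=\int_\Omega\big[2\mu\rho|e(u)|^2+k(1-\rho)|u|^2+h(u,\nabla\rho)\big]\dx .
\]
Since $|\nabla\rho_\phi|=\delta_\varepsilon(\phi)|\nabla\phi|$, we have $F_f(u,\rho_\phi)\le\mathcal F_{\varepsilon,\eta}(u,\phi)$. For Lipschitz $\rho$, the coarea formula gives
\begin{equation}\label{eq:coarea}
F_f(u,\rho)=\int_0^1F_f\big(u,\Omega\cap\{\rho>t\}\big)\,\mathrm dt ,
\end{equation}
and the pair on the right lies in $\mathcal X$ for a.e.\ $t$. We use the following known results.

\begin{enumerate}
\item[(P1)] \emph{Traces and slices} \cite{DM}. A function $v\in GSBD^2$ has approximate one-sided limits at a.e.\ point of a $C^1$ hypersurface. For every unit vector $\xi$, the restriction of $v\cdot\xi$ to a.e.\ line of direction $\xi$ is in $SBV_{\rm loc}$. Its derivative is $e(v)\xi\cdot\xi$, and it jumps only at points of $J_v$, with one-sided limits $v^\pm\cdot\xi$. Two functions have the same strain a.e.\ on the set where they agree. The space is stable under multiplication by indicators of sets of finite perimeter.

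\item[(P2)] \emph{Compactness} \cite[Theorem 11.3]{DM}. If $\|v_n\|_{L^2}+\|e(v_n)\|_{L^2}+\Hd(J_{v_n})$ is bounded, a subsequence converges a.e.\ to some $v\in GSBD^2$, and $e(v_n)\rightharpoonup e(v)$ in $L^2$.

\item[(P3)] \emph{Sobolev replacement} (\cite{CCS}; see also \cite[Theorem 3.3 and Remark 3.4]{CFS}). For a cube $Q$ and $v\in GSBD^2(Q)$, there are $w\in H^1(Q)^d$ and $\omega\subset Q$ with $v=w$ in $Q\setminus\omega$ and $P(\omega)\le C_d\Hd(J_v\cap Q)$.

\item[(P4)] \emph{Bogovskii's operator} \cite[Section III.3]{Galdi}. On a bounded connected Lipschitz domain, the divergence has a bounded linear right inverse $\mathcal B:L^2_0\to(H^1_0)^d$.
\end{enumerate}

Let $\Sigma=\{x_d=l(x')\}$ be a $C^1$ graph in some orthonormal coordinates, and let $\psi\in C^1_c(\R^{d-1})$. For $t>0$, put
\begin{equation}\label{eq:layer}
\varphi_t(x)=\psi(x')\min\big\{1,\ (2-|x_d-l(x')|/t)_+\big\}.
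\end{equation}
Suppose that a bounded function has approximate one-sided limits a.e.\ on $\Sigma$. Its vertical means over $\{t<\pm(x_d-l)<2t\}$ then converge to these limits in $L^1_{\rm loc}(\R^{d-1})$. This follows by averaging over balls of radius $t$ in $x'$ and using dominated convergence. As $t\to0$, we obtain
\begin{align}
\int b\cdot\nabla\varphi_t\dx&\to-\int_\Sigma\psi\,(b^+-b^-)\cdot\nu\ds,\label{eq:tr1}\\
\int_Eg(v,\nabla\varphi_t)\dx&\to\int_\Sigma|\psi|\big[1_E^+g(v^+,\nu)+1_E^-g(v^-,\nu)\big]\ds.\label{eq:tr2}
\end{align}
Here $b$ is any bounded field with one-sided limits, and $(u,E)\in\mathcal Y$ is any pair with $v$ bounded on $E$.

\subsection{Lower semicontinuity}

Only the symmetric gradient of the velocity is controlled. Following Friedrich, Perugini and Solombrino \cite{FPS}, we therefore compose the velocity with gradient fields. Call $\Phi=\nabla G$, with $G\in C_c^\infty(\R^d)$, \emph{admissible} if $|\Phi(a)\cdot p|\le g(a,p)$ for all $a,p\in\R^d$.

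\begin{lemma}[Admissible fields]\label{lem:cal}
Let $a_0\in\R^d$, $|\nu|=1$ and $0<t<1$. There is an admissible $\Phi$, supported in an arbitrarily small ball about $a_0$, with $\Phi(a_0)\cdot\nu=t\,g(a_0,\nu)$.
\end{lemma}

\begin{proof}
Since $g(a_0,\cdot)$ is a norm, there is $\xi$ with $\xi\cdot\nu=g(a_0,\nu)$ and $|\xi\cdot p|\le g(a_0,p)$ for all $p$. Let $0\le\chi\le1$ be a cutoff with $\chi(a_0)=1$, and set
\[
G(a)=tN^{-1}\chi(a)\sin\big(N\xi\cdot(a-a_0)\big).
\]
Then $\nabla G(a_0)=t\xi$ and $|\nabla G(a)\cdot p|\le t\,g(a_0,p)+N^{-1}\|\nabla\chi\|_\infty|p|$. The function $g$ is continuous and $g(a,p)\ge\gamma|p|$. Hence this bound is at most $g(a,p)$ on the support of $\chi$, if that support is small and $N$ is then large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Pass to a subsequence that realizes the lower limit. Then $F_g(u_n,\rho_n)$ is bounded, so $E$ has finite perimeter. The condition $\dv(u-u_D)=0$ passes to the weak limit.

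\emph{Bulk terms.} Fix $t\in(0,1)$. By the coarea formula there are $t_n\in(t,\frac{1+t}2)$ such that the sets $E_n=\{\rho_n>t_n\}$ have bounded perimeter. They converge to $E$ in measure. Apply (P2) to $v_n=u_n(1-1_{\Omega\setminus E_n})$, whose weak limit is $v$. This gives $v\in GSBD^2$, $\tr e(v)=0$ in $E$, and $u_n\to u$ in measure on $E$. Since $\rho_n\ge t1_{E_n}$ and $t$ is arbitrary,
\[
\int_E|e(v)|^2\dx\le\liminf\int_\Omega\rho_n|e(u_n)|^2\dx .
\]
The Darcy term is lower semicontinuous because $\sqrt{1-\rho_n}\,u_n\rightharpoonup1_{\Omega\setminus E}\,u$ in $L^2$.

\emph{Surface term.} We may assume that $g(u_n,\nabla\rho_n)\dx$ converges weakly to a measure $\lambda$ on $\overline\Omega$. Let $\theta$ be the density of the absolutely continuous part of $\lambda$ with respect to $\Hd|_\Gamma$. For an admissible $\Phi=\nabla G$,
\[
\dv\big(\rho_n\Phi(u_n)\big)=\rho_nD^2G(u_n):e(u_n)+\Phi(u_n)\cdot\nabla\rho_n .
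\]
The first term on the right is bounded in $L^2$, and $\rho_n\Phi(u_n)\to b:=1_E\Phi(v)$ in $L^1(\Omega)$. Integration by parts in $\Omega$ therefore gives, for every Lipschitz $\varphi$,
\[
\Big|\int b\cdot\nabla\varphi\dx\Big|\le C_G\|\varphi\|_{L^2}+\int|\varphi|\,\mathrm d\lambda+\int_{\partial\Omega}|\varphi|\,|\Phi(u_D)|\ds .
\]
Cover $\Gamma$, up to a null set, by countably many $C^1$ graphs. Insert the functions \eqref{eq:layer} and use \eqref{eq:tr1}. Since $\psi$ is arbitrary,
\begin{equation}\label{eq:dens}
\big|\big(1_E^+\Phi(v^+)-1_E^-\Phi(v^-)\big)\cdot\nu\big|\le\theta+1_{\partial\Omega}|\Phi(u_D)|\qquad\text{a.e.\ on }\Gamma .
\end{equation}
The admissible fields form a separable set in the uniform norm, so the exceptional set can be chosen independent of $\Phi$.

At a point of $\Gamma$ with two fluid sides, we have $v^+\ne v^-$, and the point lies in $\Omega$. There we use the difference of two fields from Lemma~\ref{lem:cal}, with disjoint supports about $v^+$ and $v^-$. At a point with one fluid side, we use a single field. If that point is on $\partial\Omega$, the fluid trace differs from $u_D$, so we can arrange $\Phi(u_D)=0$ there. In all cases \eqref{eq:dens} yields $\theta\ge1_E^+g(v^+,\nu)+1_E^-g(v^-,\nu)$. Thus $\lambda(\overline\Omega)\ge S_g(u,E)$, and adding the three bounds proves (i).
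\end{proof}

\section{Construction of recovery sequences}\label{sec:upper}

\subsection{Approximation by solenoidal Sobolev fields}

The next two lemmas are proved in Appendix~\ref{app}. The first replaces truncation, which is incompatible with the symmetric gradient.

\begin{lemma}[Covering of large velocities]\label{lem:cap}
Let $v\in GSBD^2\cap L^2$ have compact support, and let $J_M=\{x\in J_v:\max|v^\pm(x)|>M\}$. For all large $M$ there is a set $\omega_M$ such that $|v|\le C_dM$ a.e.\ outside $\omega_M$ and
\[
|\omega_M|+P(\omega_M)\le C_d\Big(M^{-2}\int_{\{|v|>M\}}|e(v)|^2\dx+\Hd(J_M)\Big).
\]
\end{lemma}

\begin{lemma}[Rerouting through tubes]\label{lem:tube}
Let $A'\Subset A\subset\R^d$ be open, and let $P(Z,A)<\infty$. Let $z\in L^2(\R^d)^d$ have compact support in $\Omega$, with $\dv z\in L^2(\R^d)$. Assume that $z$ and $\dv z$ vanish a.e.\ in $A\setminus Z$. Then there are $z_j\in C_c^\infty(\Omega)^d$ and $\chi_j\in C^\infty(\R^d;[0,1])$ such that $\chi_jz_j=0$ and
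\[
z_j\to z\ \text{ and }\ \dv z_j\to\dv z\ \text{ in }L^2,\qquad\chi_j\to1-1_Z\ \text{ in }L^1(A'),\qquad\limsup\int_{A'}|\nabla\chi_j|\dx\le C_dP(Z,A).
\]
\end{lemma}

\begin{proposition}[Density]\label{prop:density}
For every $(u,E)\in\mathcal X$ there are $u_j\in\mathcal V$ and $\rho_j\in C_c^\infty(\R^d;[0,1])$ with
\[
u_j\to u\ \text{ in }L^2(\Omega)^d,\qquad\rho_j\to1_E\ \text{ in }L^1(\Omega),\qquad\limsup F_g(u_j,\rho_j)\le F_g(u,E).
\]
\end{proposition}

\begin{proof}
Since $\mathcal V\subset L^4(\Omega)^d$, the functional $F_g(u_j,\cdot)$ is continuous on $H^1(\Omega;[0,1])$. It is therefore enough to find $\rho_j$ in this set. We take several successive limits and conclude by a diagonal argument.

\emph{Step 1: reduction to a bounded fluid velocity.} Take $\omega_M$ from Lemma~\ref{lem:cap}. For $M\ge1$,
\[
M^q\big(|\omega_M|+P(\omega_M)\big)\le C\int_{\{|v|>M\}}|e(v)|^2\dx+C\int_{J_M}\max|v^\pm|^q\ds ,
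\]
and the right side tends to zero as $M\to\infty$. The pair $(u,E\setminus\omega_M)$ belongs to $\mathcal X$. Its fluid sides are fluid sides of the original interface or lie on $\partial^*\omega_M$, and its fluid traces are bounded by $C_dM$. By \eqref{eq:growth},
\[
F_g(u,E\setminus\omega_M)\le F_g(u,E)+k\int_{\Omega\cap\omega_M}|u|^2\dx+CM^qP(\omega_M)=F_g(u,E)+o(1).
\]
We may thus assume that $|u|\le M$ on $E$. Below, $C_M$ depends only on $M$ and the data.

\emph{Step 2: covering most of the interface by porous layers.} Fix $\kappa\in(0,1)$. Choose finitely many disjoint compact sets $T_i\subset\Gamma$, each in a $C^1$ graph $\Sigma_i$, whose union $T$ satisfies $\Hd(\Gamma\setminus T)<\kappa$. Choose $0\le\psi_i\le1$, equal to one near the projection of $T_i$, with $\sum_i\int_{\Sigma_i\setminus T_i}\psi_i\ds<\kappa$. Let $\varphi_{i,t}$ be given by \eqref{eq:layer}, and put $\zeta=\prod_i(1-\varphi_{i,t})$. For small $t$, the subadditivity of $g(a,\cdot)$ and \eqref{eq:tr2} give
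\begin{equation}\label{eq:zeta}
|\{\zeta<1\}|<\kappa,\qquad\int_Eg(u,\nabla\zeta)\dx\le S_g(u,E)+C_M\kappa .
\end{equation}
Fix $r>0$ such that $\zeta=0$ on $\{\dist(\cdot,T)\le4r\}$, and set
\[
A=\{\dist(\cdot,T)>2r\},\qquad A'=\Omega\cap\{\dist(\cdot,T)>3r\}.
\]

\emph{Step 3: splitting the velocity.} Cover $\overline\Omega$ by finitely many open cubes $Q_i$ of diameter less than $r$, with overlap at most $C_d$. Let $\pi_i\in C_c^\infty(Q_i)$ be a partition of unity on $\overline\Omega$. Since $\Omega$ is Lipschitz, there is a finite set $\Xi$ of unit vectors, depending only on $\Omega$, with the following property. If the cubes are small enough, each admits $\xi_i\in\Xi$ such that $(\overline{Q_i}\cap\overline\Omega)+s\xi_i\subset\Omega$ for all small $s>0$.

If $Q_i\cap T=\emptyset$, take $w_i$ and $\omega_i$ from (P3) applied to $v$. Otherwise, put $w_i=0$ and $\omega_i=\emptyset$. Then $\sum_iP(\omega_i)\le C\kappa$, and the isoperimetric inequality gives $|\bigcup_i\omega_i|\le C\kappa$. For small $s\in[0,r)$, define
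\begin{gather*}
u^s=u_D+\sum_i\big[\pi_i(u-u_D)\big](\cdot-s\xi_i),\qquad w^s=u_D+\sum_i\big[\pi_i(w_i-u_D)\big](\cdot-s\xi_i),\\
Z^s=\bigcup_i(\omega_i+s\xi_i)\ \cup\ \bigcup_{\xi\in\Xi}\big((\Omega\setminus E)+s\xi\big).
\end{gather*}
Since $\partial^*(\Omega\setminus E)\subset\Gamma$, we have $P(Z^s,A)\le C\kappa$. As $s\to0$,
\begin{equation}\label{eq:s}
u^s\to u\ \text{ and }\ \dv u^s\to0\ \text{ in }L^2(\Omega),\qquad w^s\to w^0\ \text{ in }H^1,\qquad1_{Z^s}\to1_{Z^0}\ \text{ in }L^1 .
\end{equation}
If $Q_i\cap T=\emptyset$, then $w_i=u$ and $\dv w_i=\tr e(v)=\dv u$ a.e.\ in $Q_i\setminus(\omega_i\cup(\Omega\setminus E))$. The translates of the other cubes do not meet $A$. Hence $u^s-w^s$ and its divergence, both in $L^2(\R^d)$, vanish a.e.\ in $A\setminus Z^s$.

Now fix $s>0$. Take $\vartheta\in C_c^\infty(\Omega)$ equal to one on the support of $u^s-u_D$, and write
\[
u^s=W+z,\qquad W=u_D+\vartheta(w^s-u_D)\in u_D+H^1_0(\Omega)^d,\qquad z=\vartheta(u^s-w^s).
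\]
Almost everywhere in $A\setminus Z^s$ we have $z=0$, $\dv z=0$, $W=w^s$ and $\nabla W=\nabla w^s$.

\emph{Step 4: the approximating pairs.} Apply Lemma~\ref{lem:tube} to $z$ and $Z^s$. Define
\[
h_j=W-\mathcal B\dv(W+z_j),\qquad u_j=h_j+z_j,\qquad\rho_j=\zeta\,\chi_j\min\big\{1,(M+2-|h_j|)_+\big\}.
\]
Then $u_j\in\mathcal V$, $\rho_j\in H^1(\Omega;[0,1])$, and $h_j\to W-\mathcal B\dv u^s$ in $H^1$. On the open set $\{\chi_j>0\}$ we have $u_j=h_j$. Moreover, $\nabla\rho_j=0$ a.e.\ outside $\{\rho_j>0\}$, and $|u_j|\le M+2$ on that set. Therefore
\[
2\mu\rho_j|e(u_j)|^2+g(u_j,\nabla\rho_j)\le1_{A'}\big(\chi_jI(h_j)+C_M|\nabla\chi_j|\big)\qquad\text{in }\Omega,
\]
where
\[
I(h)=2\mu|e(h)|^2+g(h,\nabla\zeta)+C_M|\nabla h|\,1_{\{|h|\ge M+1\}} .
\]
By Fatou's lemma, $\int_{A'}\chi I(h)\dx$ is upper semicontinuous when $h$ converges in $H^1$ and $\chi\in[0,1]$ converges in $L^1$. Letting $j\to\infty$ gives
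\[
\limsup_j\int_\Omega\big[2\mu\rho_j|e(u_j)|^2+g(u_j,\nabla\rho_j)\big]\dx\le\int_{A'\setminus Z^s}I(w^s-\mathcal B\dv u^s)\dx+C_M\kappa .
\]
Next let $s\to0$ and use \eqref{eq:s}. On $A'\setminus Z^0\subset E$ we have $w^0=u$, $e(w^0)=e(v)$ and $|w^0|\le M$. By \eqref{eq:zeta}, the upper limit of the right side is at most
\[
\int_E2\mu|e(v)|^2\dx+S_g(u,E)+C_M\kappa .
\]
In the same iterated limit, $u_j\to u$ in $L^2$ and $\rho_j\to\zeta1_{E\setminus Z^0}$ in $L^1$. The last function differs from $1_E$ on a set of measure at most $C\kappa$. Letting $\kappa\to0$ gives convergence of the Darcy term and completes the proof.
\end{proof}

\subsection{Corrugation and return to level-set functions}

The next lemma is the classical relaxation of a nonconvex surface density by faceting.

\begin{lemma}[Corrugation]\label{lem:corr}
Let $u\in L^2(\Omega)^d$ and $\rho\in C_c^\infty(\R^d;[0,1])$. There are $\rho_j\in C_c^\infty(\R^d;[0,1])$ with $\rho_j\to\rho$ uniformly and $\limsup\int_\Omega f(u,\nabla\rho_j)\dx\le\int_\Omega g(u,\nabla\rho)\dx$.
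\end{lemma}

\begin{proof}
For $R>\|\nabla\rho\|_\infty$, define $g_R$ by adding the restriction $m\le R$ in \eqref{eq:fg}. It is continuous on $\{|p|\le R\}$ and decreases to $g$ as $R\to\infty$. It suffices to prove the claim with $g_R$.

Given $(a,p)$, let $m$ be the minimizer in $g_R(a,p)$. If $m=|p|$, put $p_\pm=p$. Otherwise $a\ne0$, and we put
\[
p_\pm=p_\perp\pm\sqrt{m^2-|p_\perp|^2}\;a/|a| ,
\]
where $p_\perp$ is the part of $p$ orthogonal to $a$. In both cases $p\in[p_-,p_+]$, $|p_\pm|=m$ and $f(a,p_\pm)=g_R(a,p)$.

Take a grid of small cubes. In each cube $Q\subset\Omega$, let $a$ and $p$ be the means of $u$ and $\nabla\rho$. There is a periodic sawtooth function of $x\cdot a$ with gradient in $\{p_\pm-p\}$. Give it a short period, cut it off near $\partial Q$ and mollify it. We obtain $\psi_Q\in C_c^\infty(Q)$, arbitrarily small in the uniform norm, with $|\nabla\psi_Q|\le3R$ and $p+\nabla\psi_Q\in\{p_\pm\}$ outside an arbitrarily small part of $Q$.

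As the grid is refined, the means converge to $u$ and $\nabla\rho$ in $L^2$. The function $f$ is continuous, and it is at most $C_R(1+|a|^2)$ on the gradients involved. Hence $\rho+\sum_Q\psi_Q$ has all the required properties except for its range. To correct this, compose it with a smooth $\Theta:\R\to[0,1]$ that is close to the identity on $[0,1]$ and satisfies $\Theta(0)=0$ and $0\le\Theta'\le1$. By homogeneity, this does not increase the integral.
\end{proof}

\begin{lemma}[Uniform flow in a ball]\label{lem:ball}
Let $u\in\mathcal V$ and $c\in\R^d$, and let $B'\Subset B\subset\Omega$ be concentric balls. There is $u'\in\mathcal V$ with $u'=u$ outside $B$, $u'=c$ in $B'$ and $\|u'-u\|_{L^2}\le C\|u-c\|_{L^2(B)}$. The constant depends only on $d$ and the ratio of the radii.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(B)$ equal one on $B'$. The function $\nabla\chi\cdot(u-c)$ has mean zero. Take $u'=u-\chi(u-c)+\mathcal B(\nabla\chi\cdot(u-c))$, where $\mathcal B$ is the operator of the annulus $B\setminus\overline{B'}$. The estimate follows by scaling.
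\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:corr}, the sequences in Proposition~\ref{prop:density} can be chosen with $\limsup F_f(u_j,\rho_j)\le F_g(u,E)$. We may assume that $\rho_j=1$ at some point outside $\overline\Omega$. Let $\kappa_j=\|\rho_j-1_E\|_{L^1(\Omega)}^{1/2}+1/j$. By \eqref{eq:coarea} and Sard's theorem, there is $t_j\in(\kappa_j,1-\kappa_j)$ such that $E_j=\Omega\cap\{\rho_j>t_j\}$ is a regular design and
\[
F_f(u_j,E_j)\le(1-2\kappa_j)^{-1}F_f(u_j,\rho_j).
\]
Chebyshev's inequality gives $|E_j\triangle E|\le\kappa_j$. This is the sharp recovery sequence.

Fix $j$, and let $\phi$ be the signed distance function associated with $E_j$. The traces of $u_j$ on the smooth surfaces $\{\phi=t\}$ depend continuously on $t$ in $L^2$ near $t=0$. Also, $\{\phi=0\}$ meets $\partial\Omega$ in a null set. The coarea formula then gives $\mathcal F_n(u_j,\phi)\to F_f(u_j,E_j)$ as $n\to\infty$. A diagonal argument and part (i) give the diffuse recovery sequence.

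It remains to match the volume. Choose density points $x_0$ of $\Omega\setminus E$ and $x_1$ of $E$ that are Lebesgue points of $|u|^2$. Let $0\le\zeta_r\le1$ be smooth, with $|\nabla\zeta_r|\le C/r$ and
\[
\zeta_r=0\ \text{ on }B_{2r}(x_0)\cup B_{r/4}(x_1),\qquad\zeta_r=1\ \text{ outside }B_{3r}(x_0)\cup B_{r/2}(x_1).
\]
Before choosing $t_j$, replace $\rho_j$ by $\zeta_r\rho_j$, keeping the same $\kappa_j$. Using Lemma~\ref{lem:ball}, modify $u_j$ in $B_{2r}(x_0)$ so that it vanishes in $B_r(x_0)$. The function $f(a,\cdot)$ has Lipschitz constant $C(1+|a|^2)$. So these changes increase the upper limits of $F_f(u_j,\rho_j)$ and of $\|u_j-u\|_{L^2}^2$ by $O(r^{d-1})$.

For small $r$ and large $j$, the resulting design satisfies $0<|E|-|E_j|<|B_r|$. Adding a ball $B_s(x_0)$ with a suitable $s\in(0,r)$ restores the volume, at the cost $\gamma P(B_s)$. The diffuse volume depends continuously on $s$ and converges to $|E_j|+|B_s|$ as $n\to\infty$. It therefore equals $|E|$ for suitable radii $s_n\to s$, and the diffuse energies have the same limit as before. Letting $j\to\infty$ and then $r\to0$ finishes the proof.
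\end{proof}

\section{Convergence of optimal designs}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
Let $m_*$ be the last infimum in (iii). The second equality follows from (ii) and $g\le f$. Since the state minimizes $\mathcal F_n(\cdot,\phi)$ in $\mathcal V$, part (ii) also gives $\limsup_n\inf_{\mathcal A}\mathcal J_n\le m_*$.

Conversely, let $\mathcal J_n(\phi_n)$ be bounded and put $u_n=u(\phi_n)$. From $H_\varepsilon(1-H_\varepsilon)\le C\varepsilon\delta_\varepsilon$ and $|\nabla\phi_n|\ge c_0$ we get
\begin{equation}\label{eq:binary}
\int_\Omega\rho_n(1-\rho_n)\dx\le C\varepsilon_n .
\end{equation}
By \eqref{eq:coarea}, there is $t_n\in(\sqrt{\varepsilon_n},1-\sqrt{\varepsilon_n})$ such that $E_n=\{\rho_n>t_n\}$ satisfies $(u_n,E_n)\in\mathcal X$ and $F_g(u_n,E_n)\le\mathcal F_n(u_n,\phi_n)+o(1)$. By \eqref{eq:binary}, $\|\rho_n-1_{E_n}\|_{L^1}\le C\sqrt{\varepsilon_n}$. Thus $m_*\le\mathcal J_n(\phi_n)+o(1)$, which proves (iii). The first assertion of (iv) follows from (i) and (iii).

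Now let $\sigma>0$. The functions $\rho_n$ are bounded in $W^{1,1}(\Omega)$, so by \eqref{eq:binary} a subsequence converges to some $1_E$. Let $w$ be the $i$-th component of $u_n$. Integration by parts gives
\[
\int_\Omega\rho_nw^2\dx=\int_{\partial\Omega}x_i\rho_nw^2\nu_i\ds-\int_\Omega x_i\big(w^2\partial_i\rho_n+2\rho_nw\,e_{ii}(u_n)\big)\dx\le C+C\Big(\int_\Omega\rho_nw^2\dx\Big)^{1/2}.
\]
Here we used $u_n=u_D$ on $\partial\Omega$ and the bound on $\sigma\int_\Omega|u_n|^2|\nabla\rho_n|\dx$. Together with the Darcy term, this bounds $u_n$ in $L^2$. By (i), a weak limit $u$ satisfies $F_g(u,E)<\infty$, so $(u,E)\in\mathcal X$.

Under the volume constraint, this compactness, part (i) and the volume-preserving sequences of (ii) give the same conclusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
(a) The pairs $(u+tw,E)$ lie in $\mathcal X$ and have the same interface $\Gamma$. The minimizer $m$ in $g(a,\nu)$ is unique and continuous in $a$. Hence $g(\cdot,\nu)$ is $C^1$, with gradient $2(\beta a_\tau/m+\sigma ma)$. This gradient is bounded by $C(1+|a|^{q-1})$, so we may differentiate $F_g(u+tw,E)$ at $t=0$.

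(b) Local minimality and Theorem~\ref{thm:main}(ii) give $F_f(u,E)\le F_g(u,E)<\infty$. Hence $f=g$ a.e.\ on the fluid sides of $\Gamma$. This means that $m^\pm=1$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $L$ be the upper limit of the infima. Let $u\in\mathcal V$, and let $E\Subset\Omega$ be a finite union of balls with disjoint closures and $|E|=V_0$. For every $\gamma>0$ we have $\mathcal D_n\le\mathcal F_n$, so $L\le F_g(u,E)$ by Theorem~\ref{thm:main}(ii). By \eqref{eq:huber}, $g(a,\nu)\le\gamma+2\sqrt{\gamma\beta}|a|$. Letting $\gamma\to0$ gives
\begin{equation}\label{eq:L}
L\le\int_E2\mu|e(u)|^2\dx+\int_{\Omega\setminus E}k|u|^2\dx .
\end{equation}
By Vitali's theorem and Lemma~\ref{lem:ball}, some $u^0\in\mathcal V$ vanishes on a finite union $N\subset\Omega$ of disjoint closed balls, where $D=\Omega\setminus N$ satisfies $|D|<\min\{V_0,|\Omega|-V_0\}$.

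Given $\kappa,\ell\in(0,1)$, choose finitely many disjoint balls in $D$, of radius at most $\ell$, that cover $D$ up to measure $\kappa$. Shrink them by the factor $1-\kappa$ and call their union $E'$. Then $|D\setminus E'|\le C\kappa$. Apply Lemma~\ref{lem:ball} in each ball, with $c$ the mean of $u^0$ there. We obtain $u\in\mathcal V$ that is constant on each ball of $E'$. By Poincar\'e's inequality, $\|u-u^0\|_{L^2}\le C_\kappa\ell\|\nabla u^0\|_{L^2}$.

Complete $E'$ to a set $E$ of volume $V_0$ by adding balls inside $N$. The strain vanishes on $E$, so \eqref{eq:L} gives
\[
L\le2k\int_{D\setminus E'}|u^0|^2\dx+C_\kappa\ell^2 .
\]
Letting $\ell\to0$ and then $\kappa\to0$ shows that $L=0$.
\end{proof}

\section{Conclusions}

The diffuse level-set model yields the correct sharp-interface optimal value over designs of arbitrary topology. Its limit energy nevertheless differs from the BJS energy. The perimeter weight enters the interface law, and $\sqrt{\gamma/\beta}$ is the largest slip that a locally optimal BJS design can sustain. Without the perimeter term, the infimum of the dissipation is zero. The microstructures responsible for these effects become finer than any fixed pore size, so a physical design problem needs an additional minimal length scale.

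Two questions remain open for $\sigma=0$: whether optimal states always have a limit point in $\mathcal X$, and whether the upper bound extends to pairs with infinite absolute flux. Our arguments also use that the state minimizes the objective for a given design. They do not cover the velocity-tracking problem of \cite{ZLZ}.

\appendix
\section{Proofs of the supporting lemmas}\label{app}

All constants in this appendix depend only on $d$. The first proof adapts the simplex argument of Chambolle, Conti and Francfort \cite{CCF16} so that jumps between small values are ignored.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Define the measure $\lambda=M^{-2}|e(v)|^21_{\{|v|>M\}}\dx+\Hd|_{J_M}$.

\emph{Claim.} There are $\theta>0$ and $L>3$ with the following property. Let $B$ be a ball of radius $r\le1$ with $\lambda(B)\le\theta r^{d-1}$, and suppose that $U=B\cap\{|v|>LM\}$ has measure at least $2^{-d-1}|B|$. Then there is an affine map $a$ with $e(a)=0$ such that
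\begin{equation}\label{eq:rigid}
\big|B\cap\{|v-a|>CM\sqrt r\}\big|\le2^{-d-2}|B| .
\end{equation}

For $(y,z)\in U\times B$, put $\xi=(z-y)/|z-y|$. Call the pair \emph{good} if $|(v(z)-v(y))\cdot\xi|\le M\sqrt r$. By (P1), almost every pair with
\[
|v(y)\cdot\xi|>3M,\qquad[y,z]\cap J_M=\emptyset,\qquad\int_{[y,z]}|e(v)|1_{\{|v|>M\}}\,\mathrm d\mathcal H^1\le M\sqrt r
\]
is good. Indeed, follow the slice of $v\cdot\xi$ from $y$. While its modulus exceeds $M$, it cannot jump and it varies by at most $M\sqrt r\le M$. So its modulus stays above $2M$ along the whole segment.

The first condition fails on a set of pairs of measure at most $Cr^{2d}/L$. The second fails on a set of measure at most $Cr^{d+1}\Hd(J_M\cap B)\le C\theta r^{2d}$. The integral over all pairs of the left side of the third is at most
\[
Cr^{d+1}\int_B|e(v)|1_{\{|v|>M\}}\dx\le CM\sqrt\theta\,r^{2d+1/2}.
\]
Hence the pairs that are not good have measure at most $\tau|B|^2$, where $\tau=C(\sqrt\theta+1/L)$ is as small as we wish.

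For a small $c>0$, at least half of the tuples $(y_0,\dots,y_d)\in U^{d+1}$ span a simplex of volume at least $cr^d$. If $\tau$ is small, Fubini's theorem gives such a tuple with two further properties. All pairs $(y_i,y_l)$ are good, and for each $i$ the pair $(y_i,z)$ is good for all $z$ outside a set of measure $\sqrt\tau|B|$.

The affine interpolant of $v$ at the vertices has strain at most $CM/\sqrt r$, since its stretching along every edge obeys this bound. So there is an affine $a$ with $e(a)=0$ and $|v(y_i)-a(y_i)|\le CM\sqrt r$ for all $i$. If all pairs $(y_i,z)$ are good, then $|(v(z)-a(z))\cdot(z-y_i)|\le CMr^{3/2}$ for all $i$. Taking differences gives the same bound for $(v(z)-a(z))\cdot(y_i-y_0)$. Hence $|v(z)-a(z)|\le CM\sqrt r$, and the claim follows for small $\tau$.

\emph{Iteration.} Take $M$ so large that $|\{|v|>LM\}|$ is less than half the volume of the unit ball. Let $x$ be a Lebesgue point of $v$ with $|v(x)|>LM$ and
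\begin{equation}\label{eq:small}
\lambda(B_r(x))\le\theta r^{d-1}\qquad\text{for all }r\le1 .
\end{equation}
Write $B^j=B_{2^{-j}}(x)$. There is a largest $j_0\ge0$ such that $\{|v|>LM\}$ fills less than half of $B^{j_0}$. The claim applies to every $B^j$ with $j\ge j_0$, and gives maps $a_j$.

An affine map that is bounded on a quarter of a ball is bounded on the whole ball, up to a constant factor. Therefore \eqref{eq:rigid} implies
\[
\|a_{j_0}\|_{L^\infty(B^{j_0})}\le CM,\qquad\|a_{j+1}-a_j\|_{L^\infty(B^{j+1})}\le CM2^{-j/2},\qquad a_j(x)\to v(x).
\]
Summing gives $|v(x)|\le CM$.

By Vitali's covering lemma, the points where \eqref{eq:small} fails are covered by balls of radii $r_i\le5$ with $\sum_ir_i^{d-1}\le C\lambda(\R^d)$. Their union is the required set $\omega_M$.
\end{proof}

The second proof moves the flux onto the edges of a generically placed grid, as in the deformation theorem of Federer and Fleming \cite{FF}. Each edge is then thickened to a tube whose cross-section is that of $Z$ on the dual face.

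\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Replace $Z$ by $Z\cup(\R^d\setminus A)$, so that $z$ and $\dv z$ vanish a.e.\ outside $Z$. Fix $0\le\Psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and let $\Psi_a=a^{-d}\Psi(\cdot/a)$. For $0<a\le b$, the smooth field $R_{a,b}(x)=\int_a^bx\,\Psi_r(x)\,\mathrm dr/r$ is supported in $(-b,b)^d$ and satisfies
\begin{equation}\label{eq:R}
\dv R_{a,b}=\Psi_a-\Psi_b,\qquad\|R_{a,b}\|_{L^2}\le C\int_a^br^{-d/2}\,\mathrm dr\le C(b/a^{d-1})^{1/2}.
\end{equation}

\emph{Step 1: the flux network.} Consider a translate of the grid of cubes $Q$ with side $\delta$ and centers $x_Q$. Let $\mathbb E$ denote the mean over translations. For a.e.\ translation, the Gauss formula holds for $z$ on each cube, and $z$ vanishes a.e.\ on $F\setminus Z$ for each face $F$. Also, the restriction of $1_Z$ to a face in $A$ is its trace from both sides.

Let $F$ separate $Q$ and $Q'=Q+\delta e_i$. Put $\ell_F=[x_Q,x_{Q'}]$ and
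\[
q_F=\int_Fz\cdot e_i\ds,\qquad\tau_F=q_Fe_i\,\mathcal H^1|_{\ell_F}.
\]
Write $q_{Q,F}=\pm q_F$ for the flux out of $Q$ through $F$, and $c_Q=\sum_Fq_{Q,F}=\int_Q\dv z\dx$. The field $z^0_\delta=\sum_F\tau_F*\Psi_\delta$ has divergence $\sum_Qc_Q\Psi_\delta(\cdot-x_Q)$. This converges to $\dv z$ in $L^2$ as $\delta\to0$, uniformly in the translation.

The linear map $z\mapsto z_\delta^0$ is local at scale $\delta$, reproduces constants, and satisfies $\mathbb E\|z_\delta^0\|_{L^2}^2\le C\|z\|_{L^2}^2$. Approximation of $z$ by continuous fields gives $\mathbb E\|z^0_\delta-z\|_{L^2}^2\to0$.

\emph{Step 2: narrowing the tubes.} Call $Q$ \emph{full} if $|Q\cap Z|\ge|Q|/2$. Let $a_F=\delta$ if $F$ is a face of a full cube, and $a_F=\Hd(F\cap Z)^{1/(d-1)}$ otherwise. Set
\[
b_Q=\max\Big\{|Q\cap Z|^{1/d},\ \max_{F\subset\partial Q}a_F\Big\},\qquad
z_\delta=\sum_F\tau_F*\Psi_{a_F}-\sum_Q\sum_{F\subset\partial Q}q_{Q,F}\,R_{a_F,b_Q}(\cdot-x_Q).
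\]
Faces with $a_F=0$ carry no flux and are omitted, as are cubes with $b_Q=0$. For small $\delta$ we have $z_\delta\in C_c^\infty(\Omega)^d$. By \eqref{eq:R},
\[
\dv z_\delta=\sum_Qc_Q\Psi_{b_Q}(\cdot-x_Q).
\]
Only faces that belong to no full cube contribute to $z_\delta-z^0_\delta$. For these, $q_F^2\le a_F^{d-1}\int_F|z|^2\ds$. We also have $\|\tau_F*\Psi_a\|_{L^2}^2\le Cq_F^2\delta/a^{d-1}$ for $a\le\delta$, and $c_Q^2\le b_Q^d\int_Q|\dv z|^2\dx$. The supports have bounded overlap, so \eqref{eq:R} yields
\[
\|z_\delta-z_\delta^0\|_{L^2}^2+\|\dv(z_\delta-z_\delta^0)\|_{L^2}^2\le C\sum_{Q\text{ not full}}\Big(\delta\int_{\partial Q}|z|^2\ds+\int_Q|\dv z|^2\dx\Big).
\]
The mean of the right side is at most $C\int_{N_\delta}(|z|^2+|\dv z|^2)\dx$, where $N_\delta=\{x:|B_{2\delta}(x)\setminus Z|\ge\delta^d/2\}$. This tends to zero, because the integrand vanishes outside $Z$ and a.e.\ point of $Z$ has density one.

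\emph{Step 3: perimeter of the network.} Call $Q$ \emph{thin} if it is not full and shares no face with a full cube. Let $U_0$ be the union of the closed sevenfold dilates of the full cubes. Let $U$ be the union of $U_0$ with the boxes
\[
x_Q+[-b_Q,b_Q]^d\qquad\text{and}\qquad\ell_F+[-a_F,a_F]^d ,
\]
taken over thin cubes $Q$ with $b_Q>0$ and their faces $F$ with $a_F>0$. The support of $z_\delta$ is a compact subset of the interior of $U$.

Fix an open set $A''$ with $A'\Subset A''\Subset A$. Each grid face in $\partial U_0$ lies within distance $C\delta$ of two adjacent cubes, exactly one of which is full. By the relative isoperimetric inequality, $Z$ has perimeter at least $c\delta^{d-1}$ in the union of these two cubes. Hence $P(U_0,A'')\le CP(Z,A)$ for small $\delta$.

For a thin cube $Q\subset A$, the isoperimetric and trace inequalities give
\[
|Q\cap Z|^{(d-1)/d}\le CP(Z,Q),\qquad a_F^{d-1}\le C\big(P(Z,Q)+|Q\cap Z|/\delta\big)\le CP(Z,Q).
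\]
So the central box has perimeter at most $CP(Z,Q)$. The box around $\ell_F$ has perimeter at most $C\delta a_F^{d-2}$. If $a_F^{d-1}>\delta^{d-1}/2$, this is again at most $CP(Z,Q)$. Otherwise, let $P_F$ be the relative perimeter of $Z\cap F$ in the face $F$. The isoperimetric inequality in $F$ gives $\delta a_F^{d-2}\le C\delta P_F$. For $d=2$, this says that $P_F\ge1$. By slicing, $\mathbb E\sum_{F\subset A}\delta P_F\le dP(Z,A)$.

Choose the translation so that $\sum_{F\subset A}\delta P_F$ and $\|z_\delta-z\|_{L^2}^2+\|\dv(z_\delta-z)\|_{L^2}^2$ are each at most three times their mean. Then $z_\delta\to z$ and $\dv z_\delta\to\dv z$ in $L^2$, and $P(U,A'')\le CP(Z,A)$. The added boxes have volume at most $C\delta P(Z,A)$ in $A''$, and $1_{U_0}\to1_Z$ a.e.\ by the density theorem. Thus $1_U\to1_Z$ in $L^1(A'')$.

Take a sequence $\delta_j\to0$, put $z_j=z_{\delta_j}$, and let $\chi_j$ be a mollification of $1-1_U$ with a sufficiently small radius. These functions have all the stated properties.
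\end{proof}

\end{document}
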